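\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mb}{M_{\mathrm{b}}}
\newcommand{\Gb}{\Gamma_{\mathrm{b}}}
\newcommand{\Glt}{\Gamma_{\mathrm{lt}}}

\title{More flexibility, longer queues:\\ the price of partially uniform sampling in redundancy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-of-two sampling is expected to perform better as the sampling distribution moves toward the uniform one. We determine how badly this can fail in cancel-on-completion redundancy systems with $N$ identical first-come-first-served servers, Poisson arrivals, independent exponential replicas and load $\rho=1-\eps$. Letting a fraction of the jobs sample uniformly never increases a light-traffic coefficient. Yet it can multiply the mean delay by a factor of order $\min\{\sqrt N,1/\eps\}$, and by a factor of order $\min\{\sqrt N,(\eps\log(e/\eps))^{-1/2}\}$ when all servers are sampled equally often. For two arbitrary distributions whose light-traffic coefficients are ordered in every degree, the mean delays can be reversed by a factor of order $1+N\rho$. All three orders are optimal, uniformly in $N$ and $\rho$. The first lower bound also holds for Join-the-Shortest-Queue.
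\end{abstract}

\noindent\textit{Keywords}: power-of-two, redundancy scheduling, flexibility, Braess paradox, light traffic, stochastic comparison.

\section{Introduction}

Offering each job two randomly chosen servers instead of one greatly reduces delay in a parallel-server system. This holds when the job joins the shorter queue~\cite{Mitz,VDK}, and also when it is replicated and leaves as soon as one replica is completed~\cite{RedD}. In the classical setting all server pairs are equally likely. Data locality and compatibility constraints lead instead to a probability distribution $P$ on the pairs, which may be viewed as a weighted graph on the servers.

Cardinaels, Borst and van Leeuwaarden~\cite{CBL} studied the effect of $P$ on redundancy systems, guided by the intuition that more edges and more even weights are beneficial. They conjectured that the uniform distribution $P^*$ stochastically minimizes the number of jobs, and proved that it outperforms the homogeneous ring on four servers. They also showed that light-traffic comparisons are governed by certain polynomials $\alpha_q(P)$, and based a design rule on these. The minimality of $\alpha_q$ at $P^*$ was established for $q\le3$ by Brosch, Laurent and Steenkamp~\cite{BLS} and for $q\le9$ by Polak~\cite{Polak}.

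A constrained system can usually move only part of the way toward $P^*$. The most direct such move lets a fraction $s$ of the jobs sample uniformly, which replaces $P$ by
\[
P_s=(1-s)P+sP^*.
\]
This makes every pair available and brings every weight closer to the uniform value. As we will see, it never shrinks the stability region, lowers the probability of an empty system, or raises any $\alpha_q$. We therefore ask: \emph{Can moving toward uniform sampling increase the mean delay, and if so, by how much?}

In the present paper we show that it can, and find the worst case up to absolute constants for every number of servers $N$ and every load $\rho=1-\eps$. The largest possible slowdown is of order $\min\{\sqrt N,1/\eps\}$. If every server is sampled equally often, it is of order $\min\{\sqrt N,(\eps\log(e/\eps))^{-1/2}\}$. Hence the comparison conjectured in~\cite{CBL}, which concerns the endpoint $s=1$ and is not decided here, cannot be strengthened to monotonicity in $s$, even up to a constant factor. We also determine how far the light-traffic comparison of~\cite{CBL} extends to a given load. If $\alpha_q(P')\le\alpha_q(P)$ for all $q$, then the mean delay under $P'$ is at most $N\rho+2$ times that under $P$, and this order is attained.

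The main example consists of one large pool of servers and a number of isolated pairs, all with the same load. The pairs have much longer queues than the pool, so a job that samples a server from each is nearly always completed by the pool. At a critical value of $s$ this transferred work exhausts the spare capacity of the pool. Beyond that value, the queues of the entire pool must become comparable to those of the pairs. The matching upper bounds come from a weighted version of the mean number of jobs which \emph{is} monotone in $s$.

A small amount of flexibility is known to yield large gains in related models, see Tsitsiklis and Xu~\cite{TX} and Gardner, Hyyti\"a and Righter~\cite{GHR}. It is also known that flexibility can hurt under first-come-first-served (FCFS) service. Closest to our work, Hillas, Caldentey and Gupta~\cite{HCG} show with a two-server example that an additional compatibility can increase the average delay in heavy traffic. Cadas \emph{et al.}~\cite{Cadas} exhibit such a Braess-type paradox in dynamic matching. In those examples a selected link is added. Here each job keeps exactly two servers, and the added flexibility treats all servers alike. Finally, \cite[Remark~4]{CBL} points out that ordering the coefficients $\alpha_q$ does not suffice for stochastic dominance, without quantifying the loss. We are not aware of earlier bounds of the correct order for any of our three ratios.

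Section~\ref{sec:model} introduces the model and rewrites its product-form distribution as an integral. In Section~\ref{sec:main} we first analyze the example and then give the general bounds. Section~\ref{sec:disc} discusses system design and Join-the-Shortest-Queue. The longer proofs are collected in the appendices.

\section{Model description and preliminaries}\label{sec:model}

\subsection{Model description}

We use the model of~\cite{CBL} with unit server speeds. The servers form a set $V$ of size $N\ge2$. Jobs arrive as a Poisson process of rate $N\rho$, where $\rho=1-\eps\in(0,1)$. Each job independently selects a pair, or edge, $e\subseteq V$ with probability $p_e$ and places a replica at both of its servers. Replica sizes are independent and exponential with unit mean, and each server works in FCFS order. When one replica is completed, the other is cancelled. We call $P=(p_e)_e$ a \emph{design}.

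Write $\lambda_e=N\rho p_e$. For a non-empty set $S\subseteq V$, define its internal arrival rate and its \emph{slack} by
\[
\lambda(S)=\sum_{e\subseteq S}\lambda_e,\qquad \phi(S)=|S|-\lambda(S),
\]
and put
\[
r(P)=\max_{S}\frac{\lambda(S)}{|S|}\ge\rho,\qquad \beta(P)=\frac{r(P)}{1-r(P)}.
\]
The design is stable when $r(P)<1$~\cite{Exact}, and $Q(P)$ then denotes the stationary number of jobs. By Little's law, ratios of mean numbers of jobs are also ratios of mean delays.

We call $P$ \emph{balanced} if $\sum_{e\ni v}p_e=2/N$ for every server $v$. In that case $r(P)=\rho$. The uniform design $P^*$ and all the rings in~\cite{CBL} are balanced. The slack function of $P^*$ is
\begin{equation}\label{eq:omega}
\phi^*(S)=k\omega_k\quad\text{for }|S|=k,\qquad\text{where}\quad
\omega_k=\eps+\rho\,\frac{N-k}{N-1}\in\Bigl[\max\Bigl\{\eps,\frac{N-k}{N}\Bigr\},\,1\Bigr].
\end{equation}
Quantities associated with $P_s=(1-s)P+sP^*$ carry a subscript $s$. Since $\phi_s=(1-s)\phi+s\phi^*$, we have $r(P_s)\le r(P)$. Under $P_s$, the uniformly sampling jobs arrive at each edge at rate
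\begin{equation}\label{eq:w}
w=\frac{2s\rho}{N-1}.
\end{equation}

\subsection{Product-form expressions}

The product form of Gardner \emph{et al.}~\cite{Exact} gives, as in~\cite[Section~3.2]{CBL},
\[
\pr{Q(P)=q}=\frac{\alpha_q(P)(N\rho)^q}{F_P(1)},
\]
where $\alpha_0(P)=1$,
\[
\alpha_q(P)=\sum_{c_1,\dots,c_q}\prod_{i=1}^q\frac{p_{c_i}}{|c_1\cup\dots\cup c_i|},
\qquad F_P(z)=\sum_{q\ge0}\alpha_q(P)(N\rho z)^q,
\]
and the $c_i$ range over all edges. Note that $\alpha_1(P)=1/2$ for every design.

For $x\in\mathbb{R}_+^V$ let
\[
T(x)=\sum_e\lambda_e\min_{v\in e}x_v,\qquad \Phi(x)=\sum_{v}x_v-T(x).
\]
The function $\Phi$ is the Lov\'asz extension~\cite{Lovasz} of the slack function. For an ordering $\sigma$ of $V$, let $S_k=S_k(\sigma)$ be the set of its first $k$ servers.

\begin{lemma}\label{lem:rep}
Let $P$ be stable and let $\xi=(\xi_v)_{v\in V}$ be independent unit exponentials. Then $\alpha_q(P)(N\rho)^q=\E[T(\xi)^q]/q!$. The series $F_P$ has radius of convergence $1/r(P)$, and within it
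\begin{equation}\label{eq:F}
F_P(z)=\E\,e^{zT(\xi)}=\sum_\sigma\prod_{k=1}^N\frac1{k-z\lambda(S_k)}.
\end{equation}
Let $X$ have density $e^{-\Phi(x)}/F_P(1)$ on $\mathbb{R}_+^V$. Let $\sigma$ list its coordinates in decreasing order, and define the spacings $G_k$ by $X=\sum_kG_k\one_{S_k}$. The probability of $\sigma$ is proportional to $\prod_k\phi(S_k)^{-1}$, and given $\sigma$ the $G_k$ are independent exponentials with rates $\phi(S_k)$. With $u_k=\E[\lambda(S_k)/\phi(S_k)]$,
\begin{equation}\label{eq:mean}
k\,\E G_k=1+u_k,\qquad \E\,\Phi(X)=N,\qquad
\E Q(P)=\E\,T(X)=\sum_{k=1}^Nu_k=\sum_v\E X_v-N.
\end{equation}
\end{lemma}

The sum over orderings in~\eqref{eq:F} is what one obtains by iterating the recursion of Bonald, Comte and Mathieu~\cite[Theorem~1]{BCM}; a related generating function appears in~\cite{HT}. The advantage of the vector $X$ is that a set of its coordinates can be shifted, which leads to the next two lemmas.

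\begin{lemma}\label{lem:shift}
For every stable design, non-empty set $S\subseteq V$ and $t\ge0$,
\begin{align}
\pr{X_v\ge t\text{ for all }v\in S}&\ge e^{-t\phi(S)},\label{eq:tail}\\
\sum_{a\in S,\ b\notin S}\lambda_{\{a,b\}}\pr{X_a<X_b}&\le\phi(S).\label{eq:flow}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:basic}
Every stable design satisfies
\[
\max\Bigl\{\beta(P),\ \frac N2\log\frac1\eps\Bigr\}\le\E Q(P)\le\frac{N\rho}{1-r(P)}.
\]
In particular, $\E Q(P)\ge N\rho/2$.
\end{lemma}

Lemmas~\ref{lem:rep}--\ref{lem:basic} are proved in Appendix~\ref{app:prelim}.

If the servers split into groups that share no jobs, then $F_P$ factorizes and the means add. By a \emph{clique at load $a$} we mean a group of $k\ge2$ servers with total arrival rate $ka$, spread evenly over its edges. For such a group, \eqref{eq:F} recovers the known factor~\cite{RedD,BCM}
\begin{equation}\label{eq:clique}
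\prod_{j=1}^{k-1}\Bigl(1-\frac{j}{k-1}\,az\Bigr)^{-1}.
\end{equation}
Its mean number of jobs is therefore $1/(1-a)+O(1)$ for fixed $k$, uniformly in $a<1$.

Lemma~\ref{lem:rep} also shows that the light-traffic criterion never objects to a move toward $P^*$.

\begin{lemma}\label{lem:mono}
For every design $P$ and every $q$, the map $s\mapsto\alpha_q(P_s)$ is non-increasing on $[0,1]$. Hence $\pr{Q(P_s)=0}$ is non-decreasing in $s$ if $P$ is stable.
\end{lemma}

\begin{proof}
The coefficient $\alpha_q$ does not depend on $\rho$, so we may take $\rho$ small enough that all designs are stable. Since $T(\xi)$ is non-negative and linear in $P$, Lemma~\ref{lem:rep} shows that $\alpha_q$ is convex. As in~\cite[Lemma~1]{BLS}, averaging over all relabelings of the servers shows that $P^*$ is a minimizer. A convex function on $[0,1]$ with a minimum at $1$ is non-increasing.
\end{proof}

\section{Main results}\label{sec:main}

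We study three worst-case ratios, each at fixed $N$ and $\rho$:
\begin{align*}
\Gb(N,\rho)&=\sup\bigl\{\E Q(P_s)/\E Q(P):\ P\text{ balanced},\ 0\le s\le1\bigr\},\\
\Gamma(N,\rho)&=\sup\bigl\{\E Q(P_s)/\E Q(P):\ P\text{ stable},\ 0\le s\le1\bigr\},\\
\Glt(N,\rho)&=\sup\bigl\{\E Q(P')/\E Q(P):\ P,P'\text{ stable},\ \alpha_q(P')\le\alpha_q(P)\text{ for all }q\bigr\}.
\end{align*}
Lemma~\ref{lem:mono} gives $1\le\Gb\le\Gamma\le\Glt$. The first two ratios will be compared with
\[
\Mb=\min\Bigl\{\sqrt N,\ \frac1{\sqrt{\eps\log(e/\eps)}}\Bigr\},\qquad
M=\min\Bigl\{\sqrt N,\ \frac1\eps\Bigr\},
\]
both of which are at least one.

\subsection{A pool and isolated pairs}\label{sec:example}

We start with the mechanism behind the slowdown. If a set $A$ cannot absorb all the jobs that it shares with some congested pairs, then $A$ is congested too.

\begin{lemma}\label{lem:lift}
Let $P$ be stable and $s\in(0,1]$. Let $A$ be a set of $n$ servers, and let $B\subseteq V\setminus A$ be a union of $m$ disjoint pairs. Suppose that under $P_s$ each of these pairs has slack at most $3s$, and that $\phi_s(A)\le(1-\tau)\,2mnw$ for some $\tau>0$. Then
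\[
\E Q(P_s)+N\ge\frac{n\tau^2}{6s}.
\]
\end{lemma}

\begin{proof}
Let $X$ correspond to $P_s$, and choose $a\in A$ and $b\in B$ uniformly and independently. Each of the $2mn$ edges between $A$ and $B$ has rate at least $w$, so~\eqref{eq:flow} gives $\pr{X_a\ge X_b}\ge\tau$. Applying~\eqref{eq:tail} to the pair containing $b$ gives $\pr{X_b<t}\le3st$. Hence $\pr{X_a\ge t}\ge\tau-3st$. Integration yields $\E X_a\ge\tau^2/(6s)$, and~\eqref{eq:mean} completes the proof.
\end{proof}

Let $D$ be the design consisting of a clique $A$ on $n=N-2m$ servers and $m$ isolated pairs, all at load $\rho$. The design $D_s$ is balanced for every $s$. The mean number of jobs behaves very differently on the two sides of
\[
s_c=\frac{\eps(N-1)}{2m\rho}.
\]

\begin{proposition}\label{prop:threshold}
Let $\rho\ge1/2$, $1\le m\le N/8$ and $s=\gamma s_c\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $\displaystyle \E Q(D_s)\le\frac2{1-\gamma}\Bigl(\frac1\eps+2N\log\frac1\eps\Bigr)+\frac{8m}s$.
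\item[(ii)] If $\gamma>1$, then $\displaystyle \E Q(D_s)\ge\Bigl(1-\frac1\gamma\Bigr)^2\frac N{32s}-N$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:threshold}. Below the threshold the term $1/s$ is multiplied by the number of pairs, and above it by the number of all servers. A suitable choice of $m$ gives the following statement, in which
\[
L=\frac N{\eps\Mb^2}=\max\Bigl\{\frac1\eps,\ N\log\frac e\eps\Bigr\}.
\]

\begin{corollary}\label{cor:jump}
Suppose that $\Mb\ge8$ and take $m=\lfloor N/\Mb\rfloor$. Then $s_c\le2/\Mb$, and for every $\eta\in(0,1/2]$,
\[
\E Q(D_{(1-\eta)s_c})\le\frac{38}\eta\,L,\qquad
\E Q(D_{(1+\eta)s_c})\ge\Bigl(\frac{\eta^2\Mb}{216}-1\Bigr)L.
\]
\end{corollary}

\begin{proof}
We have $\eps\le\Mb^{-2}\le1/64$ and $N/(2\Mb)\le m\le N/\Mb\le N/8$. It follows that $\eps\Mb/4\le s_c\le2\eps\Mb\le2/\Mb$. For $\gamma=1-\eta$, the bound in Proposition~\ref{prop:threshold}(i) is at most $6L/\eta+64L\le38L/\eta$. For $\gamma=1+\eta$ we use part~(ii), together with $s\le3\eps\Mb$, $(1-1/\gamma)^2\ge4\eta^2/9$ and $N\le L$.
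\end{proof}

\begin{remark}
Under the assumption of the corollary, Lemma~\ref{lem:basic} shows that every stable design has at least $L/4$ jobs on average. For fixed $\eta$, the design just below the threshold is thus within a constant factor of the best possible. When $\eps\le1/N^2$ and $N$ is large, raising the fraction of uniformly sampling jobs from $0.99s_c$ to $1.01s_c$ multiplies the mean delay by a factor of order $\sqrt N$.
\end{remark}

\subsection{Arbitrary designs}

The example is the worst balanced design up to a constant factor. Unbalanced designs can do worse when the load is not too close to one.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that, for all $N\ge2$ and $\rho\in(0,1)$,
\[
c\,M\le\Gamma(N,\rho)\le\min\Bigl\{1+2\sqrt N,\ \frac1\eps\Bigr\}
\qquad\text{and}\qquad
c\,\Mb\le\Gb(N,\rho)\le5\Mb.
\]
\end{theorem}

The upper bounds rest on the next lemma. Let $u_k(s)$ denote the quantity $u_k$ of Lemma~\ref{lem:rep} for the design $P_s$, so that $\E Q(P_s)=\sum_ku_k(s)$. Recall the weights $\omega_k$ from~\eqref{eq:omega}.

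\begin{lemma}\label{lem:weighted}
For every stable design $P$, the sum $\sum_k\omega_ku_k(s)$ is non-increasing in $s\in[0,1]$.
\end{lemma}

\begin{proof}
Let $X^s$ correspond to $P_s$. Put $\Psi=\Phi_1-\Phi_0$ and $f(s)=\E\,\Psi(X^s)$. The density of $X^s$ is proportional to $e^{-\Phi_0-s\Psi}$, so
\[
f'(s)=-\operatorname{Var}\Psi(X^s)\le0.
\]
Differentiation under the integral is justified by $\Phi_s(x)\ge(1-r(P))\sum_vx_v$.

The vector $X^1$ is exchangeable, so $\E\min_{v\in e}X^1_v$ does not depend on $e$. Since $P$ and $P^*$ have the same total arrival rate, $f(1)=0$. Thus $f$ is non-negative and non-increasing. From $\Phi_1=\Phi_s+(1-s)\Psi$ and~\eqref{eq:mean} we obtain
\[
\E\,\Phi_1(X^s)=N+(1-s)f(s),
\]
which is non-increasing. Finally, $\Phi_1(X^s)=\sum_kk\omega_kG_k$ in terms of the spacings of $X^s$. By~\eqref{eq:mean} its expectation equals $\sum_k\omega_k(1+u_k(s))$.
\end{proof}

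\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:weighted} and $\omega_k\le1$ give
\begin{equation}\label{eq:budget}
\sum_k\omega_ku_k(s)\le\E Q(P).
\end{equation}
Since $\omega_k\ge\eps$, this proves $\Gamma\le1/\eps$.

Next, $0\le u_k(s)\le\beta(P_s)\le\beta(P)$ for every $k$. Fix an integer $j\ge1$. We use this bound for the terms with $k>N-j$, and~\eqref{eq:budget} with $\omega_k\ge j/N$ for the others. This yields
\[
\E Q(P_s)\le j\beta(P)+\frac Nj\,\E Q(P).
\]
Taking $j=\lceil\sqrt{N\,\E Q(P)/\beta(P)}\rceil$ and using $\beta(P)\le\E Q(P)$ from Lemma~\ref{lem:basic}, we find
\begin{equation}\label{eq:instance}
\frac{\E Q(P_s)}{\E Q(P)}\le1+2\sqrt{\frac{N\beta(P)}{\E Q(P)}}\le1+2\sqrt N.
\end{equation}
If $P$ is balanced, then $\beta(P)=\rho/\eps$. Since $\log(1/\eps)\ge\rho$, Lemma~\ref{lem:basic} also gives $\E Q(P)\ge\frac14N\rho\log(e/\eps)$. The middle expression in~\eqref{eq:instance} is then at most $1+4(\eps\log(e/\eps))^{-1/2}$. Hence $\Gb\le5\Mb$.

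For the lower bound on $\Gb$ we may assume that $\Mb$ exceeds a large absolute constant, because $\Gb\ge1$. If $s_1<s_2$, then $D_{s_2}=(D_{s_1})_t$ with $t=(s_2-s_1)/(1-s_1)$. Corollary~\ref{cor:jump} with $\eta=1/2$ therefore gives $\Gb\ge c\,\Mb$.

The lower bound on $\Gamma$ uses a variant of $D$ in which nearly all spare capacity lies in a third group of servers. It is proved in Appendix~\ref{app:unbalanced}.
\end{proof}

\begin{remark}
There is no such slowdown when each job samples a single server. The mean number of jobs is then $\sum_v\lambda_v/(1-\lambda_v)$, with $\lambda_v$ the arrival rate at server $v$. This function is convex and symmetric, and hence non-increasing along every segment toward the uniform distribution.
\end{remark}

\subsection{Light-traffic comparisons}

By \cite[Theorem~1]{CBL}, the inequality $\alpha_q(P')\le\alpha_q(P)$ implies that $\pr{Q(P')\ge q}/\pr{Q(P)\ge q}$ has a limit of at most one as $\rho\downarrow0$. The next theorem determines what these inequalities, taken together for all $q$, imply for the mean at a given load.

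\begin{theorem}\label{th:lt}
For all $N\ge2$ and $\rho\in(0,1)$,
\[
\max\Bigl\{1,\ \frac18\Bigl\lfloor\frac{N\rho}4\Bigr\rfloor\Bigr\}\le\Glt(N,\rho)\le N\rho+2.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Comparing the radii of convergence of $F_{P'}$ and $F_P$ gives $r(P')\le r(P)$. Lemma~\ref{lem:basic} then yields
\[
\E Q(P')\le\frac{N\rho}{1-r(P)}=N\rho+N\rho\,\beta(P)\le(2+N\rho)\,\E Q(P).\qedhere
\]
\end{proof}

The lower bound is proved in Appendix~\ref{app:lt}. There $P'$ contains $n$ nested bottlenecks, each of which contributes to the mean, as in the heavy-traffic analysis of~\cite{HCG}. They act together for only one of the $n!$ orderings of $n$ server pairs. The resulting factor $1/n!$ keeps the coefficients $\alpha_q(P')$ small, but it cancels when the stationary distribution is normalized.

\section{Discussion}\label{sec:disc}

\subsection{Design implications}

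The rule proposed in \cite[Section~4.1]{CBL} minimizes $\alpha_2$ over the stable feasible designs. One might hope to make it reliable at higher loads by also checking $\alpha_3,\alpha_4,\dots$. Theorem~\ref{th:lt} shows that agreement of all coefficients guarantees a constant factor exactly when the \emph{total} offered load $N\rho$ is bounded. A small load per server is not enough. On the other hand, Lemma~\ref{lem:basic} shows that any stable design $P'$ is within a factor $2/(1-r(P'))$ of the best one. Large errors therefore require a nearly saturated set of servers.

Corollary~\ref{cor:jump} also shows that the mean delay is far from convex in the selection probabilities, even among balanced designs. Both $D_{s_c/2}$ and $P^*$ have $O(L)$ jobs on average, the latter by~\eqref{eq:clique}. A point on the segment between them has order $\Mb L$ jobs. A gradual transition from one good design to another can thus pass through a much worse one. We have not optimized the constants in our lower bounds, which are informative only for large systems.

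\subsection{Other load balancing policies}

Lemma~\ref{lem:lift} essentially uses conservation of flow, so the slowdown is not tied to product-form distributions. Under Join-the-Shortest-Queue (JSQ), a job with a unit exponential size joins the shorter of its two sampled queues, with ties broken by a fair coin. This system is positive recurrent when $r(P)<1$~\cite{FC}. Let $Q^{\mathrm{JSQ}}(P)$ be its stationary number of jobs.

\begin{proposition}\label{prop:jsq}
There is an absolute constant $c>0$ such that, for all $N\ge2$ and $\rho\in(0,1)$, some design $P$ with $r(P)<1$ and some $s\in[0,1]$ satisfy
\[
\E Q^{\mathrm{JSQ}}(P_s)\ge c\,\min\Bigl\{\sqrt N,\frac1{1-\rho}\Bigr\}\,\E Q^{\mathrm{JSQ}}(P).
\]
\end{proposition}

The proof is given in Appendix~\ref{app:jsq}. Our upper bounds do use the product form, and we do not know whether they hold for JSQ. We also leave open whether $\E Q(P_s)$ is monotone when the symmetries of $P$ act transitively on the servers, as they do for the rings and grids of~\cite{CBL}.

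\begin{thebibliography}{99}

\bibitem{BCM} T.~Bonald, C.~Comte and F.~Mathieu. Performance of balanced fairness in resource pools: a recursive approach. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1, 2017. arXiv:1711.02880.

\bibitem{BLS} D.~Brosch, M.~Laurent and A.~Steenkamp. Optimizing hypergraph-based polynomials modeling job-occupancy in queueing with redundancy scheduling. \emph{SIAM J. Optim.} 31:2227--2254, 2021.

\bibitem{Cadas} A.~Cadas, J.~Doncel, J.-M.~Fourneau and A.~Bu\v{s}i\'c. Flexibility can hurt dynamic matching system performance. \emph{ACM SIGMETRICS Perform. Eval. Rev.} 49, 2022.

\bibitem{HT} E.~Cardinaels, S.~Borst and J.S.H.~van Leeuwaarden. Heavy-traffic universality of redundancy systems with assignment constraints. arXiv:2005.14566.

\bibitem{CBL} E.~Cardinaels, S.~Borst and J.S.H.~van Leeuwaarden. Power-of-two sampling in redundancy systems: the impact of assignment constraints. arXiv:2111.05777.

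\bibitem{ES} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Syst.} 72, 2012.

\bibitem{FC} S.~Foss and N.~Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. \emph{Queueing Syst.} 29, 1998.

\bibitem{RedD} K.~Gardner, M.~Harchol-Balter, A.~Scheller-Wolf, M.~Velednitsky and S.~Zbarsky. Redundancy-$d$: the power of $d$ choices for redundancy. \emph{Oper. Res.} 65, 2017.

\bibitem{GHR} K.~Gardner, E.~Hyyti\"a and R.~Righter. A little redundancy goes a long way: convexity in redundancy systems. \emph{Perform. Eval.} 131, 2019.

\bibitem{Exact} K.~Gardner, S.~Zbarsky, S.~Doroudi, M.~Harchol-Balter, E.~Hyyti\"a and A.~Scheller-Wolf. Queueing with redundant requests: exact analysis. \emph{Queueing Syst.} 83, 2016.

\bibitem{Hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.} 14, 1982.

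\bibitem{HCG} L.A.~Hillas, R.~Caldentey and V.~Gupta. Heavy traffic analysis of multi-class bipartite queueing systems under FCFS. arXiv:2303.17588.

\bibitem{Lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{Mitz} M.~Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12, 2001.

\bibitem{Polak} S.~Polak. Symmetry reduction to optimize a graph-based polynomial from queueing theory. arXiv:2104.08264.

\bibitem{TX} J.N.~Tsitsiklis and K.~Xu. On the power of (even a little) resource pooling. \emph{Stoch. Syst.} 2, 2012.

\bibitem{VDK} N.D.~Vvedenskaya, R.L.~Dobrushin and F.I.~Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32, 1996.

\end{thebibliography}

\appendix
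\numberwithin{equation}{section}

\section{Proofs of Lemmas~\ref{lem:rep}, \ref{lem:shift} and~\ref{lem:basic}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For edges $c_1,\dots,c_q$,
\[
\E\prod_{i=1}^q\min_{v\in c_i}\xi_v=\int_{\mathbb{R}_+^q}\mathbb{P}\Bigl\{\min_{v\in c_i}\xi_v>t_i\text{ for all }i\Bigr\}\,dt.
\]
On the region $t_1>\dots>t_q>t_{q+1}=0$, the integrand equals $\exp(-\sum_i|c_1\cup\dots\cup c_i|(t_i-t_{i+1}))$. Its integral over this region is $\prod_i|c_1\cup\dots\cup c_i|^{-1}$. After multiplying by $\prod_i\lambda_{c_i}$ and summing over the edges, all $q!$ orderings of the $t_i$ contribute equally. Hence $\E[T(\xi)^q]=q!\,\alpha_q(P)(N\rho)^q$, and summing over $q$ gives the first equality in~\eqref{eq:F}.

On the cone where $\sigma$ lists the coordinates of $x$ in decreasing order, substitute $x=\sum_kg_k\one_{S_k}$ with $g\in\mathbb{R}_+^N$. The Jacobian has absolute value one, and
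\[
\sum_vx_v=\sum_kkg_k,\qquad T(x)=\sum_k\lambda(S_k)g_k,\qquad \Phi(x)=\sum_k\phi(S_k)g_k.
\]
This gives the second equality in~\eqref{eq:F} and the joint law of $\sigma$ and the spacings. Each product in~\eqref{eq:F} has non-negative coefficients, and every non-empty set occurs as some $S_k$. The radius of convergence is therefore $1/r(P)$. Finally, $\E Q(P)=F_P'(1)/F_P(1)=\E\,T(X)$. The other identities in~\eqref{eq:mean} follow from $\E[G_k\mid\sigma]=1/\phi(S_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By the definition of $\Phi$,
\begin{equation}\label{eq:shift}
\Delta_t(x):=\Phi(x+t\one_S)-\Phi(x)=t\phi(S)-\sum_{a\in S,\ b\notin S}\lambda_{\{a,b\}}\min\{t,(x_b-x_a)^+\}.
\end{equation}
A translation of the integration variable gives $\pr{X_v\ge t\text{ for all }v\in S}=\E\,e^{-\Delta_t(X)}$. Since $\Delta_t\le t\phi(S)$, this proves~\eqref{eq:tail}. The probability is at most one, so Jensen's inequality gives $\E\,\Delta_t(X)\ge0$. Dividing by $t$ and letting $t\downarrow0$ proves~\eqref{eq:flow}.
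\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For every non-empty $S$, \eqref{eq:tail} implies $\E\,T(X)\ge\lambda(S)\,\E\min_{v\in S}X_v\ge\lambda(S)/\phi(S)$. Thus $\E Q(P)\ge\beta(P)$.

Let $T_v$ be the part of $T$ contributed by the edges containing $v$, so that $\sum_vT_v=2T$. Then $F_P(1)\,\E\,e^{-T_v(X)}=\E\,e^{(T-T_v)(\xi)}$ is the value of~\eqref{eq:F} at $z=1$ for the system without $v$ and its edges. Grouping the orderings in~\eqref{eq:F} by their last server gives the conservation identity of~\cite{BCM},
\[
\sum_v\E\,e^{-T_v(X)}=\phi(V)=N\eps.
\]
By Jensen's inequality, $\eps\ge\exp(-2\,\E Q(P)/N)$, which is the second lower bound.

For the upper bound, every set of edges has total rate at most $r(P)$ times the number of its endpoints. By the max-flow min-cut theorem, each $\lambda_e$ can be split between the endpoints of $e$ so that every server $v$ receives a total $y_v\le r(P)$. Then $T(x)\le\sum_vy_vx_v$ and $\sum_vy_v=N\rho$. Also $\E X_v\ge1$, by~\eqref{eq:tail} with $S=\{v\}$. Hence
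\[
N=\E\,\Phi(X)\ge N-N\rho+\sum_v(1-y_v)(\E X_v-1)\ge N-N\rho+(1-r(P))\,\E Q(P).\qedhere
\]
\end{proof}

\section{A pool and isolated pairs}

\subsection{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

Let $X$ correspond to $D_s$ and let $B=V\setminus A$. By~\eqref{eq:w} we have $mw=\gamma\eps$ and
\[
\lambda_s(A)=(1-s)n\rho+w\binom n2=n(\rho-mw).
\]
This rate is spread evenly over the edges in $A$, and each edge between $A$ and $B$ has rate $w$.

\medskip\noindent\emph{Part (i).}
Let $S\subseteq A$ have size $k$. By~\eqref{eq:shift}, raising the coordinates in $S$ by $t$ increases $\Phi_s$ by at least $t\theta_k$, where $\theta_k=\phi_s(S)-2mwk$. Since $\eps\le\rho$,
\[
\frac{\theta_k}k=(\eps-mw)+(\rho-mw)\frac{n-k}{n-1}\ge(1-\gamma)\Bigl(\eps+\rho\,\frac{n-k}{n-1}\Bigr).
\]
Sort only the coordinates in $A$ in decreasing order, and let $G_1^A,\dots,G_n^A$ be their spacings. Condition on this order, on the coordinates in $B$, and on all these spacings except $G_k^A$. The conditional density $g$ of $G_k^A$ on $(0,\infty)$ satisfies $g(x+t)\le e^{-t\theta_k}g(x)$. Hence $\pr{G_k^A\ge t}\le e^{-t\theta_k}$ and $\E G_k^A\le1/\theta_k$. Comparing the sum with an integral,
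\begin{equation}\label{eq:pool}
\sum_{a\in A}\E X_a\le\sum_{k=1}^n\frac k{\theta_k}\le\frac1{1-\gamma}\Bigl(\frac1\eps+\frac{n-1}\rho\log\frac1\eps\Bigr).
\end{equation}

Now let $H$ be the $(4m+1)$st largest coordinate of the full vector $X$. At least $2m$ coordinates in $A$ are at least $H$. Therefore
\[
\sum_{b\in B}X_b\le2mH+\sum_{v\in V}(X_v-H)^+\le\sum_{a\in A}X_a+\sum_{k=1}^{4m}kG_k.
\]
For $k\le4m\le N/2$ we have $\phi_s(S_k)\ge sk\omega_k\ge sk/2$, so $k\,\E G_k\le2/s$. It follows that $\E Q(D_s)\le2\sum_{a\in A}\E X_a+8m/s$. Together with~\eqref{eq:pool} and $\rho\ge1/2$, this proves~(i).

\medskip\noindent\emph{Part (ii).}
We have $\phi_s(A)=n(\eps+mw)=(1-\tau)\,2mnw$ with $\tau=(1-1/\gamma)/2$. Since $m\le N/8$, we also have $s>s_c\ge2\eps$. Each pair thus has slack at most $2\eps+2s\le3s$. Lemma~\ref{lem:lift} and $n\ge3N/4$ give~(ii).\qed

\subsection{The lower bound on $\Gamma$ in Theorem~\ref{th:main}}\label{app:unbalanced}

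Since $\Gamma\ge1$, we may assume that $M\ge104$, which implies $\rho\ge1/2$. Set
\[
\ell=\lceil N\eps\rceil+1,\qquad m=\lceil12N/M\rceil,\qquad n=N-2m-\ell.
\]
As $N/M\ge\max\{1,N\eps\}$, we have $2\le\ell\le3N/M\le m/4$ and $m\le13N/M\le N/8$. In particular $n\ge N/2$.

For small $s>0$, let $P$ be the design, depending on $s$, that consists of
\begin{itemize}
\item a clique $A$ on $n$ servers with slack $sm/8$;
\item $m$ isolated pairs, each with slack $s$;
\item a clique $C$ on $\ell$ servers with slack $N\eps-9sm/8$.
\end{itemize}
The slacks sum to $N\eps$, so the total arrival rate is $N\rho$. For small $s$ all loads lie in $(0,1)$, and the load of $C$ stays bounded away from one. By~\eqref{eq:clique} and $M^2\le N$,
\begin{equation}\label{eq:before}
\lim_{s\downarrow0}s\,\E Q(P)=\frac{8n}m+2m\le\frac{27N}M.
\end{equation}

Under $P_s$ each pair has slack at most $s+2s=3s$. From~\eqref{eq:w} we get $s\le Nw\le2nw$. Using~\eqref{eq:omega} and $N\eps\le\ell\le m/4$,
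\begin{equation}\label{eq:slackA}
\phi_s(A)\le\frac{sm}8+sn\eps+\frac{nw}2(2m+\ell)\le\Bigl(\frac14+\frac14+\frac98\Bigr)mnw=\Bigl(1-\frac3{16}\Bigr)2mnw.
\end{equation}
Lemma~\ref{lem:lift} with $\tau=3/16$ now gives
\begin{equation}\label{eq:after}
\liminf_{s\downarrow0}s\,\E Q(P_s)\ge\frac{n\tau^2}6\ge\frac{3N}{1024}.
\end{equation}
Dividing by~\eqref{eq:before} shows that $\Gamma(N,\rho)\ge M/9216$.\qed

\section{The lower bound in Theorem~\ref{th:lt}}\label{app:lt}

Let $n=\lfloor N\rho/4\rfloor$. Since $\Glt\ge1$, we may assume that $n\ge9$. Fix $\theta\in(0,1/8)$ so small that
\begin{equation}\label{eq:theta}
(1-8\theta)^{-n}\le1+\frac{\rho^2}{18N^2}.
\end{equation}
We construct designs $P$ and $P'$ depending on a parameter $\delta$, and let $\delta\downarrow0$ with $N$, $\rho$ and $\theta$ fixed.

\medskip\noindent\emph{The designs.}
Both designs have a core consisting of $n$ disjoint pairs $B_i=\{a_i,b_i\}$, which shares no jobs with the other servers.
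\begin{itemize}
\item In $P$ the pairs are isolated. The pair $B_1$ has load $1-\delta/2$, and the others have load $1-\delta/2-n\delta/6$.
\item In $P'$ the edge $B_1$ has rate $2(1-\delta)$. For $i\ge2$, the edge $B_i$ has rate $2(1-\delta-\theta)$ and the link $\{a_{i-1},a_i\}$ has rate $2\theta$.
\end{itemize}
The remaining servers form a block of four and a clique on $N-2n-4\ge2$ servers. The block is a clique in $P'$ and consists of two isolated pairs in $P$. These groups all have load $\rho'$ in $P'$ and load $\rho''$ in $P$, chosen so that the total arrival rate is $N\rho$.

The core has total rate $2n-2n\delta$ in $P'$, and the smaller rate $2n-n\delta-n(n-1)\delta/3$ in $P$. Hence $\rho''\ge\rho'\ge\rho/2$. Both loads tend to $(N\rho-2n)/(N-2n)<1$, so the servers outside the core contribute $O(1)$ jobs.

\medskip\noindent\emph{The means.}
For small $\delta$ the design $P$ is stable, and
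\[
\lim_{\delta\downarrow0}\delta\,\E Q(P)=2+\frac{6(n-1)}{n+3}<8.
\]
In $P'$, the set $B_1\cup\dots\cup B_k$ has slack $2k\delta$. Every other non-empty subset $S$ of the core has slack at least $2\theta$. To see this, charge the link $\{a_{i-1},a_i\}$ to $B_i$. A pair that meets $S$ in one server contributes at least $1-2\theta$ to $\phi(S)$. A pair $B_i\subseteq S$ contributes $2\delta$, plus $2\theta$ if $i\ge2$ and $a_{i-1}\notin S$.

Thus $P'$ is stable. Apply Lemma~\ref{lem:rep} to its core. An ordering that passes through all $n$ sets $B_1\cup\dots\cup B_k$ has weight of order $\delta^{-n}$, and any other ordering has weight $O(\delta^{1-n})$. The former orderings therefore have total probability tending to one. Each of the $n$ sets has $\lambda(S)/\phi(S)=(1-\delta)/\delta$, so
\[
\lim_{\delta\downarrow0}\delta\,\E Q(P')=n.
\]
It remains to show that, for all sufficiently small $\delta$, we have $\alpha_q(P')\le\alpha_q(P)$ for every $q$.

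\medskip\noindent\emph{Comparison of the cores.}
The variables $Y_i=2\min\{\xi_{a_i},\xi_{b_i}\}$ and $\zeta_i=|\xi_{a_i}-\xi_{b_i}|$ are independent unit exponentials. Put $\Sigma=\sum_iY_i$ and $U=Y/\Sigma$. Then $U$ is uniform on the simplex and independent of $\Sigma$. Let $T_c$ and $T_c'$ be the contributions of the cores of $P$ and $P'$ to $T(\xi)$. Since
\[
2\min\{\xi_{a_{i-1}},\xi_{a_i}\}\le\min\{Y_{i-1},Y_i\}+2\zeta_{i-1}+2\zeta_i,
\]
we have
\begin{equation}\label{eq:cores}
T_c=\Sigma(1-Z),\qquad T_c'\le\Sigma(1-Z')+4\theta\sum_{i=1}^n\zeta_i,
\end{equation}
where
\[
Z=\frac\delta2+\frac{n\delta}6(1-U_1),\qquad Z'=\delta+\theta\sum_{i=2}^n(U_i-U_{i-1})^+.
\]
For small $\delta$ both variables lie in $[0,1]$, with $Z\le n\delta$ and $Z'\ge\delta$. Moreover,
\[
\pr{Z\le\delta}=\Bigl(\frac3n\Bigr)^{n-1}>\frac1{n!}=\pr{U_1\ge\dots\ge U_n}=\lim_{\delta\downarrow0}\pr{Z'\le n\delta},
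\]
where the inequality follows from $n!\ge n^n/e^{n-1}$. Considering the ranges $t<\delta$, $\delta\le t<n\delta$ and $t\ge n\delta$ separately, we conclude that for small $\delta$ we have $\pr{Z'\le t}\le\pr{Z\le t}$ for all $t$. Hence $\E(1-Z')^q\le\E(1-Z)^q$ for all $q$ simultaneously.

Write $\preceq$ for coefficientwise inequality of power series. By~\eqref{eq:cores} and independence,
\begin{equation}\label{eq:coreseries}
\E\,e^{zT_c'}\preceq(1-4\theta z)^{-n}\,\E\,e^{zT_c}.
\end{equation}

\medskip\noindent\emph{Comparison of the full designs.}
The four-server block absorbs the extra factor in~\eqref{eq:coreseries}. Let $R(z)$ be the factor of $F_{P'}$ contributed by the servers outside the core, and put $h(z)=R(z)\,\E\,e^{zT_c}=\sum_qh_qz^q$. By~\eqref{eq:clique}, two pairs and a four-server clique are related by
\[
\frac1{(1-y)^2}=\frac1{(1-y/3)(1-2y/3)(1-y)}\Bigl(1+\frac{2y^2}{9(1-y)}\Bigr).
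\]
Using this identity with $y=\rho'z$, together with $\rho''\ge\rho'\ge\rho/2$ and~\eqref{eq:coreseries}, we obtain
\[
F_{P'}(z)\preceq h(z)(1-4\theta z)^{-n},\qquad h(z)\Bigl(1+\frac{\rho^2z^2}{18}\Bigr)\preceq F_P(z).
\]
The series $h$ is a product of at most $N$ factors $(1-az)^{-1}$ with $0\le a\le1$, one of which has $a\ge1/2$. Therefore $h_{q-1}/2\le h_q\le Nh_{q-1}$ for all $q\ge1$. For $q\ge2$, \eqref{eq:theta} now gives
\[
[z^q]F_{P'}\le h_q(1-8\theta)^{-n}\le h_q\Bigl(1+\frac{\rho^2}{18N^2}\Bigr)\le h_q+\frac{\rho^2}{18}h_{q-2}\le[z^q]F_P.
\]
The coefficients with $q\le1$ are the same for all designs. Hence $\Glt(N,\rho)\ge n/8$.\qed

\section{Proof of Proposition~\ref{prop:jsq}}\label{app:jsq}

If $M<104$, we may take $s=0$. Otherwise we use the design $P$ of Appendix~\ref{app:unbalanced}, and verify~\eqref{eq:before} and~\eqref{eq:after} for JSQ. Below, $Y_v$ denotes the stationary queue length at server $v$.

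\medskip\noindent\emph{The design $P$.}
Consider a clique on $k$ servers at load $a<1$, and let $\Sigma=\sum_vY_v$. The drift of $\sum_vY_v^2$ is at most $2k-2(1-a)\Sigma$, so $\E\Sigma\le k/(1-a)$. This shows that $C$ contributes $O(1)$ jobs. For~\eqref{eq:before} it remains to check the standard fact that $(1-a)\E\Sigma\to1$ as $a\uparrow1$ with $k$ fixed. We include the argument, which follows the drift method of~\cite{ES}.

Let $W$ be the Euclidean norm of $Y-(\Sigma/k)\one$, and let $a\ge1/2$. The drift of $W^2$ is at most
\[
2k-\frac{2a}{k-1}\sum_{u<v}|Y_u-Y_v|\le2k-\bigl(\max_vY_v-\min_vY_v\bigr)\le2k-\frac W{\sqrt k}.
\]
By concavity of the square root, $W$ has drift at most $-1/(4\sqrt k)$ when $W\ge4k^{3/2}$. Its jumps are at most one and occur at rate at most $2k$. Hajek's bound~\cite{Hajek}, in the form of \cite[Lemma~1]{ES}, states that a non-negative function of a positive recurrent chain with bounded jumps and uniformly negative drift above some level has a stationary exponential moment controlled by these parameters. Hence $\E W^2$ is bounded uniformly in $a$.

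Let $I$ be the number of idle servers. Balancing the crossings of each level gives $ka\,\pr{\Sigma=j-1}=\E[(k-I)\one_{\{\Sigma=j\}}]$. Summing over $j$, without and with a factor $j$, yields
\[
\E I=k(1-a),\qquad k(1-a)\,\E\Sigma=ka+\E[\Sigma I].
\]
If $I\ge1$, then $\Sigma\le kW$. By the Cauchy--Schwarz inequality, $\E[\Sigma I]\le k(\E W^2\cdot k\,\E I)^{1/2}\to0$. This proves the claim and hence~\eqref{eq:before}.

\medskip\noindent\emph{The design $P_s$.}
Choose a server $v\in A$ and a server $b$ from the $m$ pairs, uniformly and independently. Jobs enter $A$ at rate at least $\lambda_s(A)+2mnw\,\pr{Y_v<Y_b}$ and leave at rate at most $n$. By~\eqref{eq:slackA},
\[
\pr{Y_v\ge Y_b}\ge\tau=3/16.
\]
Let $b'$ be the partner of $b$. The sum $Z=Y_b+Y_{b'}$ increases at rate at least $2-3s$ and decreases at rate at most $2$. Level crossing gives $\pr{Z\ge j}\ge(1-3s/2)^j\ge1-3sj/2$.

When the difference $K=|Y_b-Y_{b'}|$ is positive, it decreases at rate at least $3-3s$ and increases at rate at most $1+(N-2)w\le1+2s$. For $s\le1/7$, level crossing gives $\pr{K\ge j}\le2^{1-j}$ for $j\ge1$.

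Since $Y_b\ge(Z-K)/2$, we conclude that $\pr{sY_b<t}\le3t+o(1)$ as $s\downarrow0$, for each fixed $t$. Therefore $\pr{sY_v\ge t}\ge\tau-3t-o(1)$, and Fatou's lemma gives $\liminf_{s\downarrow0}s\,\E Y_v\ge\tau^2/6$. This proves~\eqref{eq:after}. The proposition follows with $c=10^{-4}$.\qed

\end{document}
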